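**STEEPEST DESCENT WITH EXTERIOR PENALTIES: EXACT DECAY THRESHOLDS FOR WEAK CONVERGENCE**

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cominetti and Alemany proved that the solutions of $\dot u(t)\in-\partial f(u(t),r(t))$ converge when the convex approximations $f(\cdot,r)$ have an optimal path of finite length and $r(t)$ decays fast. In infinite dimension the convergence is weak, and they also assume that $f(x,r)$ decreases as $r\downarrow0$. We show that this assumption can be neither reversed nor omitted.

Consider the exterior penalties $\Phi+\Psi/r$ which satisfy their other hypotheses on a separable infinite dimensional Hilbert space. A parametrization guarantees weak convergence for all of them if and only if $\inf_t r(t+1)/r(t)>0$. If those hypotheses are replaced by an integrability condition on the optimal values, the exact criterion becomes $\liminf_{t\to\infty}r(t)\int_0^t d\tau/r(\tau)>0$. Beyond each threshold we construct a densely defined, extended-valued $\Phi$, with the quadratic penalty of an infinite dimensional subspace $X$, such that the only solution is $0$ while a trajectory accumulates in norm at every unit vector of $X$.

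For general schemes, monotonicity can be replaced by pointwise boundedness on a set with dense affine hull, but not by Mosco convergence.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $f$ be a closed proper convex function on $H$ for which

$$(P)\qquad \min\{f(x):x\in H\}$$

has a nonempty solution set $S(P)$. By Bruck's theorem [7], the steepest descent trajectories of $f$ converge weakly to points of $S(P)$. If $f$ is replaced by approximations $f(\cdot,r)$, with a parameter driven to $0$ during the descent, one obtains the equation

$$(EV)\qquad \dot u(t)\in-\partial f(u(t),r(t)).$$

Attouch and Cominetti [2] studied $(EV)$ for slowly decaying $r(t)$. Cominetti and Alemany [8, §4] treated fast decay, for schemes with an optimal path of finite length. They proved convergence in finite dimension. In infinite dimension they proved weak convergence under the further assumption

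$$(M)\qquad \text{on each bounded set, } r\mapsto f(x,r)\text{ is nondecreasing for small } r.$$

A weaker form of monotonicity, with a different notion of fast decay, appears in [9]. We ask how far $(M)$ can be relaxed.

The first schemes that $(M)$ leaves out are the exterior penalties

$$(1)\qquad f(x,r)=\Phi(x)+\frac1r\Psi(x),\qquad \Psi\ge0,$$

which are monotone in the opposite direction. For these, Attouch and Czarnecki [3] obtained weak convergence from an integrability hypothesis and the growth restriction $\dot\beta\le k\beta$ on $\beta=1/r$. For general families, Baillon and Cominetti [5] proved a finite dimensional convergence theorem. Attouch, Cabot and Czarnecki [1] extended it to Hilbert spaces under inf-compactness, and gave conditions for weak convergence of time averages without compactness.

Our main result is that, for (1), the parameter really can decay too fast, and we determine exactly when it does. Under the hypotheses of [8, §4] other than $(M)$, weak convergence is guaranteed precisely for the parametrizations satisfying

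$$(R_1)\qquad \inf_{t\ge0}\frac{r(t+1)}{r(t)}>0.$$

Under an integrability hypothesis of the kind used in [1, 3], it is guaranteed precisely for those satisfying the weaker condition

$$(R_2)\qquad \liminf_{t\to\infty}\ r(t)\int_0^t\frac{d\tau}{r(\tau)}>0.$$

The criteria are stated in §4 and the counterexamples are constructed in §5. We know of no earlier necessary condition of this kind.

Baillon's example [4] and Hundal's example [10] converge weakly but not strongly, whereas the weak cluster points of our trajectories fill an infinite dimensional ball. From those examples we borrow the device of turning a vector through many small angles with almost no loss of norm (see also [11]). The additional task is to build a single function $\Phi$ whose successive turns are released by the penalty at prescribed times.

In §3 we give a general substitute for $(M)$, which contains the infinite dimensional theorem of [8]. It implies that the objective $\Phi$ in a counterexample must take the value $+\infty$. In §6 we show that Mosco convergence is not a substitute, even for linear equations, and we describe the cluster sets that can then occur.

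## 2. BASIC ASSUMPTIONS

A *parametrization* is a nonincreasing, locally absolutely continuous function $r:[0,\infty)\to(0,\infty)$ tending to $0$. A *scheme* is a family $\{f(\cdot,r):r>0\}$ of closed proper convex functions, together with a limit function $f$ as in $(P)$. A *trajectory* is a locally absolutely continuous $u:[0,\infty)\to H$ satisfying $(EV)$ almost everywhere. We write

$$m(r):=\inf_x f(x,r),\qquad G(t):=f(u(t),r(t))-m(r(t)).$$

We call the scheme *admissible* for $r(\cdot)$ if the following conditions hold.

- $(H)$ As $r\to0$, $m(r)\to\min f$, and some locally absolutely continuous path $x(r)$ of minimizers of $f(\cdot,r)$ converges strongly to a point $x^*\in S(P)$.
- $(C)$ $f(x)\le\liminf f(x_k,r_k)$ whenever $r_k\to0$ and $x_k\rightharpoonup x$ weakly.
- $(L)$ The path $x(r)$ has finite length near $r=0$.
- $(F)$ For each $\bar u\in S(P)$ there is $\epsilon>0$ such that
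$$\int_0^\infty\big[f\big(x(r(t))+\epsilon(\bar u-x^*),r(t)\big)-m(r(t))\big]\,dt<\infty.$$

These are conditions $(H)$, $(C)$, (6) and (8) of [8], with $(C)$ understood for weak convergence, as its use in infinite dimension requires. Theorem 4.2 of [8] says that admissibility and $(M)$ imply weak convergence to a point of $S(P)$. The fast decay condition $(F)$ is automatic when $S(P)$ is a singleton.

A *penalty scheme* is a scheme of the form (1), where $\Phi$ and $\Psi\ge0$ are closed proper convex functions. Its limit $f$ equals $\Phi$ on $Q:=\{\Psi=0\}$ and $+\infty$ elsewhere. Such a scheme always satisfies $(C)$, because $f$ is the increasing limit of the weakly lower semicontinuous functions $f(\cdot,r)$. For penalty schemes we also consider, as an alternative to admissibility, the condition

$$(I)\qquad \int_{t_0}^\infty\big[\min f-m(2r(t))\big]\,dt<\infty\quad\text{for some }t_0.$$

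We use two standard consequences of convexity. For every $z\in H$,

$$(2)\qquad \langle\dot u(t),u(t)-z\rangle\le f(z,r(t))-f(u(t),r(t))$$

whenever $(EV)$ holds at $t$. If $v$ is locally absolutely continuous and $\xi(t)\in\partial f(v(t),r(t))$ a.e., then

$$(3)\qquad |u(t)-v(t)|\le|u(s)-v(s)|+\int_s^t|\dot v+\xi|\,d\tau\qquad(s\le t).$$

In the admissible case the next lemma is contained in the proofs of [8, Theorems 4.1 and 4.2]. We include the short argument.

**Lemma 2.1.** *Let $u$ be a trajectory of an admissible scheme, or of a penalty scheme satisfying $(I)$. Then $m(r(t))\to\min f$, and:*

(a) *$|u(t)-\bar u|$ converges for each $\bar u\in S(P)$;*

(b) *for almost all large $t$, $G(t)$ is bounded by an integrable function $\Delta(t)$;*

(c) *$u$ has exactly one weak cluster point $u_\infty$ in $S(P)$, and $u(t_k)\rightharpoonup u_\infty$ whenever $t_k\to\infty$ and $G(t_k)\to0$.*

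*Proof.* In the admissible case put $z(t)=x(r(t))+\epsilon(\bar u-x^*)$. By (2),

$$\frac d{dt}\sqrt{1+|u-z|^2}\le f(z,r)-m(r)+|\dot z|,$$

and the right side is integrable. Hence $|u-x^*-\epsilon(\bar u-x^*)|$ converges. This includes the case $\bar u=x^*$, and (a) follows by expanding squares. The function $\Delta:=\langle-\dot u,u-x(r)\rangle\ge G$ satisfies

$$\Delta\le-\frac d{dt}\frac12|u-x(r)|^2+|u-x(r)|\,\Big|\frac d{dt}x(r(t))\Big|,$$

which gives (b).

Under $(I)$, the function $\min f-m(r(t))$ is nonnegative, nonincreasing and integrable near infinity, so it tends to $0$. Both (a) and (b) follow from

$$\frac d{dt}\frac12|u-\bar u|^2+G\le\min f-m(r).$$

By (b), there are sequences $t_k\to\infty$ with $G(t_k)\to0$. By $(C)$, all weak cluster points of $u(t_k)$ then lie in $S(P)$. By (a) and Opial's argument [12], $u$ has at most one weak cluster point in $S(P)$. This proves (c). □

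## 3. WEAK CONVERGENCE WITHOUT MONOTONICITY

Define
$$D:=\{z\in H:\limsup_{r\to0}f(z,r)<\infty\}.$$
Weak convergence can fail only in directions orthogonal to this set.

**Theorem 3.1.** *Under the assumptions of Lemma 2.1, every weak cluster point $w$ of $u$ satisfies*
$$\langle w-u_\infty,z-u_\infty\rangle=0\qquad\text{for all }z\in D.$$
*Consequently $u(t)\rightharpoonup u_\infty$ if all weak cluster points lie in the closed affine hull of $D$, and in particular if this hull is $H$.*

*Proof.* Fix $z\in D$ and let
$$h(t):=\langle u(t)-u_\infty,z-u_\infty\rangle=\tfrac12\big(|u(t)-u_\infty|^2+|z-u_\infty|^2-|u(t)-z|^2\big).$$
By (2), the derivative of $\frac12|u-z|^2$ is bounded above by a constant $K$ for large $t$. With Lemma 2.1(a), this gives

$$(4)\qquad h(t')-h(t)\ge-K(t'-t)-o(1)\qquad\text{as }t'\ge t\to\infty.$$

Let $t_k\to\infty$ with $u(t_k)\rightharpoonup w$. Choose $\delta_k\downarrow0$ so slowly that $\delta_k^{-1}\int_{t_k-1}^\infty\Delta\to0$. There are times $t_k^-\in[t_k-\delta_k,t_k]$ and $t_k^+\in[t_k,t_k+\delta_k]$ with $G(t_k^\pm)\to0$. By Lemma 2.1(c), $h(t_k^\pm)\to0$.

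Applying (4) on $[t_k^-,t_k]$ gives $\liminf h(t_k)\ge0$, and applying it on $[t_k,t_k^+]$ gives $\limsup h(t_k)\le0$. This proves the identity. It extends to all $z$ in the closed affine hull of $D$. If $w$ belongs to that hull, the choice $z=w$ yields $w=u_\infty$. □

*Remark 3.1.* Under $(M)$ we have $u(t)\in D$ for almost all large $t$, so Theorem 3.1 contains [8, Theorem 4.2]. It also applies, without monotonicity, to every admissible scheme converging pointwise to a densely defined $f$.

## 4. DECAY THRESHOLDS FOR PENALTY SCHEMES

We first prove the sufficient conditions. Note that $(R_1)$ implies $(R_2)$, since $r(t)\int_{t-1}^t d\tau/r(\tau)\ge r(t)/r(t-1)$.

**Theorem 4.1.** *Every trajectory of a penalty scheme converges weakly to a point of $S(P)$ in each of the following cases:*

(a) *the scheme is admissible and $(R_1)$ holds;*

(b) *$(I)$ and $(R_2)$ hold;*

(c) *the scheme is admissible or satisfies $(I)$, and $Q$ lies in the closed affine hull of $Q\cap\operatorname{dom}\Phi$ (for instance, $\Phi$ is finite on $Q$).*

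*Proof.* For large $s$ let
$$A(s):=f(u(s),r(s))-m(2r(s))=G(s)+m(r(s))-m(2r(s)).$$
Then $A\ge G$, and $\int_{t-1}^tA\to0$ by Lemma 2.1. Under $(I)$, $A$ is integrable near infinity. We can also write
$$A(s)=a+\frac{\Psi(u(s))}{2r(s)},\qquad a:=f(u(s),2r(s))-m(2r(s))\ge0.$$
For $\tau\ge s$ we have $f(u(\tau),r(\tau))\ge m(2r(s))$, and therefore
$$f(u(s),r(\tau))-f(u(\tau),r(\tau))\le a+\frac{\Psi(u(s))}{r(\tau)}\le\frac{2r(s)A(s)}{r(\tau)}.$$
Integrating (2) with $z=u(s)$, we obtain
$$|u(t)-u(s)|^2\le4r(s)A(s)\int_s^t\frac{d\tau}{r(\tau)}.$$
Given large $t'<t$, choose $s\in[t',t]$ at which $rA$ does not exceed its mean for the measure $d\tau/r(\tau)$. Then

$$(5)\qquad r(s)A(s)\int_{t'}^t\frac{d\tau}{r(\tau)}\le\int_{t'}^tA,\qquad |u(t)-u(s)|^2\le4\int_{t'}^tA.$$

In case (a) take $t'=t-1$. In case (b) define $t'$ by $\int_{t'}^td\tau/r=\frac12\int_0^td\tau/r$, so that $t'\to\infty$ with $t$. In both cases $\int_{t'}^tA\to0$. Since $r(s)\ge r(t)$, the quantity $r(s)\int_{t'}^td\tau/r$ stays bounded away from $0$. Thus (5) gives $G(s)\to0$ and $|u(t)-u(s)|\to0$, and Lemma 2.1(c) shows that $u(t)\rightharpoonup u_\infty$.

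In case (c) take $t'=t-1$ again. Now (5) gives $|u(t)-u(s)|\to0$ and $\Psi(u(s))\le2r(s)A(s)\to0$. Hence all weak cluster points lie in $Q$. Since $D=Q\cap\operatorname{dom}\Phi$, Theorem 3.1 applies. □

The main result is that (a) and (b) cannot be extended to any further parametrization.

**Theorem 4.2.** *Let $H$ be separable and infinite dimensional, and let $r(\cdot)$ be a parametrization for which $(R_1)$ fails. There exist a closed infinite dimensional subspace $X$ and a densely defined closed convex function $\Phi:H\to[0,+\infty]$ such that the scheme*
$$f(x,r)=\Phi(x)+\frac1{2r}\operatorname{dist}(x,X)^2$$
*has the following properties.*

(a) *It is admissible, and $S(P)=\{0\}$.*

(b) *It has a trajectory whose set of strong cluster points is the unit sphere of $X$, and whose set of weak cluster points is the closed unit ball of $X$.*

*If $(R_2)$ fails, one can also arrange that $\Phi(0)=0$. Then $0$ minimizes every $f(\cdot,r)$, $m\equiv0$, and $(I)$ holds.*

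The proof is given in §5. Together the two theorems yield the exact criteria.

**Corollary 4.3.** *Let $H$ be separable and infinite dimensional, and fix a parametrization. All trajectories of all admissible penalty schemes converge weakly if and only if $(R_1)$ holds. All trajectories of all penalty schemes satisfying $(I)$ converge weakly if and only if $(R_2)$ holds.*

### 4.1. Example: superexponential and irregular decay

For $r(t)=\exp(-t^\alpha)$ with $\alpha>0$, each of $(R_1)$ and $(R_2)$ holds exactly when $\alpha\le1$. Thus $e^{-t}$ guarantees weak convergence in both classes, while $e^{-t^2}$ fails to do so even when $\Phi$ and $\Psi$ have a common minimizer.

The two criteria differ, even for integrable $r$. Let $1/r=k!$ on $[k^2,(k+1)^2-1]$ for $k\ge0$, and interpolate $1/r$ linearly in between. Then $(R_1)$ fails. On $[(k+1)^2-1,(k+2)^2-1]$ we have $r(t)\int_0^td\tau/r\ge2k/(k+1)$, so $(R_2)$ holds.

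*Remark 4.1.* Let $N_Q$ and $\sigma_Q$ be the normal cone and support function of $Q$. The integrability hypothesis of [3] is
$$\int_0^\infty\frac1{r(t)}\big[\Psi^*(r(t)\eta)-\sigma_Q(r(t)\eta)\big]\,dt<\infty\quad\text{for all }\eta\text{ in the range of }N_Q.$$
If some $\bar u\in S(P)$ has a multiplier $\eta\in N_Q(\bar u)$ with $-\eta\in\partial\Phi(\bar u)$, this implies $(I)$, because
$$\min f-m(2r)\le\frac1{2r}\big[\Psi^*(2r\eta)-\sigma_Q(2r\eta)\big].$$
In that situation Theorem 4.1(b) replaces the restriction $\dot\beta\le k\beta$ by the weaker one $\beta(t)\le k\int_0^t\beta$ for large $t$.

When $r$ is integrable and $(R_2)$ fails, the example of Theorem 4.2 satisfies this integrability hypothesis and has the multiplier $0$. It does not satisfy the qualification that $\partial\Phi+N_Q$ be maximal monotone, and we make no claim of sharpness under that extra assumption.

## 5. CONSTRUCTION OF NONCONVERGENT TRAJECTORIES

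We write $H=X\times\ell^2$, with $X$ separable and infinite dimensional, and denote its points by $(p,y)$. We identify $X$ with $X\times\{0\}$ and write $P_Z$ for the orthogonal projection onto $Z$. The first step is a convex function whose descent approximately follows two quarter circles.

**Lemma 5.1.** *Let $Z\subset X$ be a finite dimensional subspace, let $a,b\in Z$ be orthonormal, let $a'\perp Z$ be a unit vector, and let $\varepsilon>0$. There exist $c\in(0,1)$, a sublinear function $q$ on $X$, and a Lipschitz curve $\gamma:[0,T]\to X$ such that:*

(i) *$\gamma$ lies on the unit sphere, has length $\pi$, and goes from $a$ through $b$ to $a'$;*

(ii) *$\sqrt c\,|P_Zp|\le q(p)\le|p|$, $q(a')=0$, and $q(p)$ depends only on the projection of $p$ onto $Z+\mathbb Ra'$;*

(iii) *$\psi:=q^2/2$ has a $1$-Lipschitz gradient, and $\int_0^T|\dot\gamma+\nabla\psi(\gamma)|\le\varepsilon$.*

*Proof.* Let
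$$\Gamma(\alpha)=\begin{cases}a\cos\alpha+b\sin\alpha,&0\le\alpha\le\pi/2,\\ b\sin\alpha-a'\cos\alpha,&\pi/2\le\alpha\le\pi.\end{cases}$$
For an integer $N\ge1$ put $h=\pi/(2N)$ and $\alpha_j=jh$. For $1\le j\le2N$, let $-n_j$ be the left derivative of $\Gamma$ at $\alpha_j$. Then

$$(6)\qquad \langle\Gamma(\alpha),n_j\rangle=\sin(\alpha_j-\alpha)\ \text{ on }[\alpha_{j-1},\alpha_j],\qquad \langle\Gamma(\alpha),n_j\rangle\le0\ \text{ on }[\alpha_j,\pi].$$

Indeed, the first formula holds on the whole quarter circle containing $[\alpha_{j-1},\alpha_j]$. For $j\le N$ and $\alpha\ge\pi/2$ the product is $-\cos\alpha_j\sin\alpha$.

For $0<\delta\le1/3$ and $0<c\le1/2$ define
$$q(p):=\Big(\sum_{j=1}^{2N}\delta^j\langle p,n_j\rangle_+^2+c|P_Zp|^2\Big)^{1/2}.$$
This is the Euclidean norm of a vector of nonnegative sublinear functions, hence is sublinear. Property (ii) and the Lipschitz bound on $\nabla\psi$ follow from (6) and $\sum\delta^j+c\le1$.

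For $\eta>0$, let $\alpha(\cdot)$ cross each interval $[\alpha_{j-1},\alpha_j]$ in turn with speed
$$\dot\alpha=\delta^j\big(\sin(\alpha_j-\alpha)+\eta\big),$$
and set $\gamma=\Gamma(\alpha)$. The $j$th crossing takes time $d/\delta^j$, where $d=\int_0^h ds/(\sin s+\eta)$.

During that crossing, the terms of $\nabla\psi(\gamma)$ with index less than $j$ vanish by (6). Those with larger index have total norm at most $2\delta^{j+1}$. Since $|\Gamma'(\alpha)+n_j|\le h$, we also have
$$\big|\dot\gamma+\delta^j\sin(\alpha_j-\alpha)n_j\big|\le\delta^j\eta+h\dot\alpha.$$
It follows that
$$\int_0^T|\dot\gamma+\nabla\psi(\gamma)|\le2N(h^2+\eta d+2\delta d)+cT.$$
Here $2Nh^2=\pi h$, $\eta d\to0$ as $\eta\to0$, and $T$ does not depend on $c$. Choosing $N$, $\eta$, $\delta$ and $c$ in this order makes the bound at most $\varepsilon$. □

*Proof of Theorem 4.2.* We use one function $q_k$ for each excursion and couple it to a slack variable $y_k$. The slack keeps $q_k$ almost inactive until a time $s_k$, by which the penalty has forced $y_k$ down.

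**Step 1: choice of the data.** Let $(b_k)_{k\ge1}$ be dense in the unit sphere of $X$. Choose unit vectors $a_k$ orthogonal to $a_1,\dots,a_{k-1},b_1,\dots,b_k$, and put
$$Z_k=\operatorname{span}\{a_1,\dots,a_k,b_1,\dots,b_k\},\qquad \varepsilon_k=2^{-k-5}.$$
Apply Lemma 5.1 to $(Z_k,a_k,b_k,a_{k+1},\varepsilon_k)$, obtaining $c_k,q_k,\psi_k,\gamma_k,T_k$. Each $q_k$ is $1$-Lipschitz, and $q_j(a_{k+1})=0$ for $j\le k$.

Choose $\Lambda_k$ inductively so large that, with $\ell_k:=2T_k/\Lambda_k$,

$$(7)\qquad \Lambda_kc_k\ge1,\qquad \ell_k\le1,\qquad \ell_k\sum_{j<k}\Lambda_j\le\varepsilon_k.$$

Starting from $s_0=0$ and $\rho_0=r(0)$, we next choose times $s_k$ and numbers $\nu_k\ge0$. With the notation
$$\rho_k=r(s_k),\qquad \sigma_k=\sqrt{\Lambda_k\rho_k},\qquad J_k=\{t\in[0,s_k]:\nu_kr(t)<2\},$$
we require

$$(8)\qquad s_k\ge s_{k-1}+2,\qquad \rho_k\le\rho_{k-1}/2,\qquad 17k\,\sigma_k\le\varepsilon_k,$$

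$$(9)\qquad \Lambda_k\nu_k\rho_k\le\varepsilon_k,\qquad \sigma_k^2\int_{J_k}\frac{dt}{r(t)}\le\varepsilon_k.$$

Condition (8) holds for all large $s_k$. The hypothesis on $r(\cdot)$ is used only to obtain (9).

If $(R_2)$ fails, take $\nu_k=0$. Then (9) reads $\Lambda_kr(s_k)\int_0^{s_k}dt/r\le\varepsilon_k$, which holds for arbitrarily large $s_k$.

Otherwise we use the failure of $(R_1)$. It implies $\liminf_{s\to\infty}r(s)/r(s-\delta)=0$ for every $\delta>0$, since a positive lower bound could be iterated $\lceil1/\delta\rceil$ times to give $(R_1)$. Take $\delta=\varepsilon_k/\Lambda_k$, choose a large $s_k$ with $2r(s_k)/r(s_k-\delta)\le\delta$, and put $\nu_k=2/r(s_k-\delta)$. The first inequality in (9) holds. So does the second, because $J_k\subset[s_k-\delta,s_k]$ and $\sigma_k^2/r\le\Lambda_k$ there.

Now define

$$\Phi(p,y):=\sum_{k\ge1}\left[\frac{(\sigma_kq_k(p)-y_k)_+^2}{2\rho_k}+\sigma_k\nu_k(2\sigma_k-y_k)_+\right].$$

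As a sum of nonnegative continuous convex functions, $\Phi$ is closed and convex. It is finite when $y_k\ge\sigma_k\max\{2,|p|\}$ for all large $k$, so its domain is dense.

By (9), $\Phi(0)=2\sum\sigma_k^2\nu_k$ is finite, and it is zero when $(R_2)$ fails. By (7),
$$\Phi(p,0)-\Phi(0)=\sum_k\Lambda_k\psi_k(p)\ge\frac12\sum_k|P_{Z_k}p|^2=+\infty\qquad(p\ne0),$$
because the $Z_k$ increase and have dense union. Hence $S(P)=\{0\}$.

**Step 2: minimization in the slack variables.** Write $f(\cdot,r)=\sum_k\varphi_k$, where $\varphi_k$ is the $k$th term of $\Phi$ plus $y_k^2/(2r)$. Introduce the following functions of $r$:
$$\theta_k=\min\{2,\nu_kr\},\qquad \kappa_k=\frac{\sigma_k^2}{r+\rho_k},\qquad \zeta_k=\frac r{r+\rho_k},\qquad m_k=\frac{\sigma_k^2\theta_k(4-\theta_k)}{2r}.$$
Since $0\le\theta_k/r\le\nu_k$, we have $\nu_k(2\sigma_k-y_k)_+\ge(\theta_k/r)(2\sigma_k-y_k)$. Completing the square and then minimizing in $y_k$ gives

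$$(10)\qquad \varphi_k-m_k\ \ge\ \frac{(\sigma_kq_k(p)-y_k)_+^2}{2\rho_k}+\frac{(y_k-\sigma_k\theta_k)^2}{2r}\ \ge\ \frac{\kappa_k}2\big(q_k(p)-\theta_k\big)_+^2.$$

The second inequality is an equality at
$$y_k=Y_k(p,r):=\sigma_k\big[\theta_k+\zeta_k\,(q_k(p)-\theta_k)_+\big].$$
If $|p|\le2$, so is the first. Indeed, in that case $Y_k\le2\sigma_k$, and either $\theta_k=\nu_kr$ or $Y_k=2\sigma_k$. Dominated convergence also shows that $Y(p,r)\to0$ in $\ell^2$ as $r\to0$, uniformly for $|p|\le2$.

Taking $p=0$, we see that $m(r)=\sum m_k$ and that $x(r)=(0,(\sigma_k\theta_k)_k)$ minimizes $f(\cdot,r)$. This path is locally Lipschitz on $(0,\infty)$, tends to $0$, and has length at most $2\sum\sigma_k$. Moreover $m_k\le2\sigma_k^2\nu_k$, with equality in the limit $r\to0$, so $m(r)\to\Phi(0)$. Conditions $(C)$ and $(F)$ are automatic. This proves (a).

For $|p|\le2$ let
$$\xi_k(p,r):=\Big(1-\frac{\theta_k}{q_k(p)}\Big)_+\nabla\psi_k(p),$$
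with value $0$ when $q_k(p)=0$. This is a subgradient of $\frac12(q_k-\theta_k)_+^2$ at $p$. Since $|\nabla\psi_k|\le q_k$,

$$(11)\qquad |\xi_k|\le(q_k(p)-\theta_k)_+\le2,\qquad |\xi_k-\nabla\psi_k(p)|\le\theta_k.$$

Inequality (10) holds everywhere and is an equality at $(p,Y(p,r))$. Summing over $k$ therefore yields

$$(12)\qquad \Big(\sum_k\kappa_k\xi_k(p,r),\,0\Big)\in\partial f\big((p,Y(p,r)),r\big)\qquad(|p|\le2).$$

**Step 3: approximate trajectories.** From now on, functions of $r$ are evaluated at $r(t)$. We always have $\kappa_k\le\min\{\Lambda_k,\sigma_k^2/r\}$, and

$$(13)\qquad \kappa_k\ge\Lambda_k/2,\qquad \theta_k\le\varepsilon_k/\Lambda_k\qquad\text{for }t\ge s_k.$$

Define $\chi(t)=a_1$ on $[0,s_1]$ and
$$\chi(t)=\gamma_k\Big(\min\Big\{T_k,\int_{s_k}^t\kappa_k\,d\tau\Big\}\Big)\qquad\text{on }[s_k,s_{k+1}].$$
By (13), $\chi$ passes through $b_k$ and reaches $a_{k+1}$ by time $s_k+\ell_k$. It then rests there until $s_{k+1}$.

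For $0\le\lambda\le2$ put
$$v_\lambda=\big(\lambda\chi,\,Y(\lambda\chi,r)\big),\qquad e_\lambda=\dot v_\lambda+\Big(\sum_j\kappa_j\xi_j(\lambda\chi,r),\,0\Big).$$
We claim that

$$(14)\qquad \int_0^\infty|e_\lambda|\,dt\le8\sum_k\varepsilon_k=\frac14.$$

The $X$-component of $e_\lambda$ has three kinds of contributions.

*The term $k$ on $[0,s_k]$.* Outside $J_k$ we have $\theta_k=2$, so $\xi_k=0$. On $J_k$, (9) and (11) bound the integral of $\kappa_k|\xi_k|$ by $2\varepsilon_k$.

*The term $\lambda\dot\chi+\kappa_k\xi_k$ on $[s_k,s_{k+1}]$.* It vanishes once $\chi=a_{k+1}$. Before that time, the positive homogeneity of $\nabla\psi_k$ and (11) bound its norm by
$$\kappa_k\big(\lambda|\dot\gamma_k+\nabla\psi_k(\gamma_k)|+\theta_k\big).$$
By Lemma 5.1, (13) and $\ell_k\le1$, its integral is at most $3\varepsilon_k$.

*The terms $j<k$ on $[s_k,s_{k+1}]$.* They also vanish once $\chi=a_{k+1}$. By (7), they contribute at most $2\ell_k\sum_{j<k}\Lambda_j\le2\varepsilon_k$.

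For the $\ell^2$-component, the formula for $Y_j$ gives
$$\Big|\frac d{dt}Y_j(\lambda\chi,r)\Big|\le\sigma_j\big(|\dot\theta_j|+2|\dot\zeta_j|+2\zeta_j|\dot\chi|\big).$$
The functions $\theta_j$ and $\zeta_j$ are monotone, with values in $[0,2]$ and $[0,1]$. On $[s_k,s_{k+1}]$ the curve $\chi$ has length $\pi$, and $\zeta_j\le\min\{1,2^{j-k}\}$ by (8). Thus the total variation of $Y_j(\lambda\chi,r)$ is at most
$$\sigma_j\big(4+2\pi(j+1)\big)\le17j\,\sigma_j\le\varepsilon_j.$$
These variations are summable, so $v_\lambda$ is locally absolutely continuous, and (14) follows.

Let $u(t)=(p(t),y(t))$ be the trajectory with $u(0)=v_1(0)$. It exists because $u(0)\in\operatorname{dom}\Phi$ and $(EV)$ is a perturbation of $\dot u\in-\partial\Phi(u)$ by the bounded linear term $(0,y)/r(t)$, which is continuous in $t$ (see [6, Theorem 3.6 and Proposition 3.12]). By (3), (12) and (14),

$$(15)\qquad |u(t)-v_1(t)|\le\tfrac14\qquad\text{for all }t\ge0.$$

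In particular $|p(t)|\le2$. Estimate (15) already excludes weak convergence.

**Step 4: the cluster points.** By Lemma 2.1(b), we can choose $t_k\in[s_k+1,s_k+2]$ with $G(t_k)\to0$. Then $\chi(t_k)=a_{k+1}$. We show that $u(t_k)$ is asymptotically a multiple of $a_{k+1}$.

The first inequality in (10) gives $|y-Y(0,r)|^2\le2rG$, so $y(t_k)\to0$. The second, with (7) and (13), gives
$$|P_{Z_k}p(t_k)|\le\sqrt{\Lambda_k}\,q_k(p(t_k))\le\varepsilon_k+2\sqrt{G(t_k)}\to0.$$

To control the remaining directions, consider the closed affine subspace
$$W_k=\{(p,y):p\in Z_k+\mathbb Ra_{k+1},\ y_j=2\sigma_j\text{ for }j>k\}.$$
For $t\le t_k$, apply (2) with $z$ the projection of $u(t)$ onto $W_k$. For $j\le k$, $\varphi_j$ has the same value at $z$ and at $u(t)$. For $j>k$, its value at $z$ is $2\sigma_j^2/r$, while its value at $u(t)$ is at least $m_j\ge0$. Since $t\le s_j$, we have $m_j=2\sigma_j^2/r$ unless $t\in J_j$. Integrating and using (9), we get
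$$\operatorname{dist}(u(t_k),W_k)^2\le\operatorname{dist}(u(0),W_k)^2+4\sum_{j>k}\varepsilon_j\le4\sum_{j>k}(\sigma_j^2+\varepsilon_j)\to0.$$

Hence $u(t_k)-(\lambda_ka_{k+1},0)\to0$, where $\lambda_k=\langle p(t_k),a_{k+1}\rangle$. By (15), $\lambda_k\in[3/4,5/4]$. Along a subsequence $\lambda_k\to\lambda$, and then $u(t_k)-v_\lambda(t_k)\to0$. Applying (3) from these times onward, and using the integrability of $e_\lambda$, we conclude that
$$|u(t)-(\lambda\chi(t),0)|\to0\qquad\text{as }t\to\infty.$$

Replacing $\Phi$ by $\lambda^{-2}\Phi(\lambda\,\cdot)$ and $u$ by $u/\lambda$ preserves the penalty term and property (a), so we may take $\lambda=1$. The curve $\chi$ stays on the unit sphere of $X$ and visits each $b_k$ after time $s_k$. Thus that sphere is the set of strong cluster points of $u$. The set of weak cluster points is weakly closed, contains the sphere, and lies in the unit ball of $X$. It is therefore the whole ball. □

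*Remark 5.1.* The failure is stable under changes of the initial point. By (3), a trajectory $\tilde u$ with $|\tilde u(0)-u(0)|<1$ satisfies $\liminf\langle\tilde u(t),b\rangle<0<\limsup\langle\tilde u(t),b\rangle$ for every unit vector $b\in X$.

*Remark 5.2.* In the example $X\cap\operatorname{dom}\Phi=\{0\}$. Theorem 4.1(c) shows that some degeneracy of this intersection is unavoidable.

Outside the class (1), the approximations can be finite and differentiable. Carry out Step 1 for $r(t)=e^{-t^2}$, so that $\nu_k=0$, and consider on $X$ the scheme $\sum_k\sigma_k^2\psi_k/(r+\rho_k)$. Its members have Lipschitz gradients and increase to the indicator function of $\{0\}$ as $r\downarrow0$. It is admissible with $x(r)\equiv0$. By Step 3, its trajectory from $a_1$ stays within $1/4$ of $\chi$, and so does not converge weakly.

## 6. MOSCO CONVERGENCE AND THE SET OF CLUSTER POINTS

A scheme *Mosco converges* to $f$ if $(C)$ holds and, for each $x$ and each sequence $r_k\to0$, there are $x_k\to x$ with $\limsup f(x_k,r_k)\le f(x)$. By Remark 3.1, pointwise convergence to a finite function is a substitute for $(M)$. We finish by showing that Mosco convergence is not, whatever the speed of the parametrization.

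**Theorem 6.1.** *Let $H$ be separable and infinite dimensional, let $f(x)=\frac12|x|^2$, and let $r(\cdot)$ be a strictly decreasing parametrization. A set $K\subset H$ is the set of weak cluster points of a trajectory of some admissible scheme with limit $f$ if and only if it is weakly compact, weakly connected, and contains $0$. The scheme can be chosen to consist of continuous nonnegative quadratic forms which Mosco converge to $f$.*

*Proof.* By Lemma 2.1 a trajectory is bounded and has $0$ as a weak cluster point. Its cluster set is a decreasing intersection of weakly compact connected sets. This proves necessity.

For the converse we construct a linear equation, so by scaling we may assume $K\subset B(0,1/2)$. Let $(e_i)_{i\ge1}$ be an orthonormal basis and $\Pi_k$ the projection onto the span of its first $k$ vectors. The norm $\|x\|=\sum2^{-i}|\langle x,e_i\rangle|$ induces the weak topology on bounded sets.

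Since $K$ is compact and connected for this norm, it contains arbitrarily fine finite chains from $0$ to $0$ which are arbitrarily dense in $K$. Truncate their points to finitely many coordinates and join them by segments. For each $k\ge0$ this gives a piecewise linear loop $p:[k,k+1]\to B(0,1/2)$, based at $0$, whose range is within Hausdorff distance $2^{-k}$ of $K$ for $\|\cdot\|$. By traversing the loop quickly and then resting at $0$, we ensure that $\int_k^{k+1}|p|^2\le2^{-k}$. The set of weak cluster points of $p$ is $K$.

Choose strictly increasing integers $N_k>k$, with $N_k$ larger than all coordinate indices used by $p$ on $[k,k+1]$. For numbers $\omega_k\in\frac\pi2+2\pi\mathbb N$ to be fixed below, define on that interval
$$\eta(t)=\cos(\omega_k(t-k))\,e_{N_k}+\sin(\omega_k(t-k))\,e_{N_{k+1}},\qquad \gamma=p+\sqrt{1-|p|^2}\,\eta.$$
Then $\gamma$ is locally Lipschitz, $|\gamma|=1$, and $\gamma(t)-p(t)\rightharpoonup0$.

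On $[k,k+1)$, using right derivatives, put
$$\alpha=|p|^2+e^{-t},\qquad w=-\dot\gamma+\alpha\gamma-\Pi_k\gamma.$$
We have $\langle w,\gamma\rangle=\alpha-|\Pi_kp|^2\ge e^{-t}$. We may thus define
$$f(x,r(t)):=\frac12|\Pi_kx|^2+\frac{\langle w(t),x\rangle^2}{2\langle w(t),\gamma(t)\rangle},$$
and $f(\cdot,r)=f(\cdot,r(0))$ for $r>r(0)$. The gradient of this form at $\gamma$ is $\alpha\gamma-\dot\gamma$. Hence
$$u(t)=\exp\Big(\int_t^\infty\alpha\Big)\gamma(t)$$
is a trajectory, and its set of weak cluster points is $K$.

On $[k,k+1)$, the vector $w$ differs from $-\sqrt{1-|p|^2}\,\dot\eta$ by a vector bounded independently of $\omega_k$, while $|\dot\eta|=\omega_k$. Choose $\omega_k$ so large that $n:=w/|w|$ is within $2^{-k}$ of $-\dot\eta/\omega_k$. Then $n(t)\rightharpoonup0$.

For each $x$, the points $x_t=x-\langle x,n(t)\rangle n(t)$ converge to $x$ and satisfy $f(x_t,r(t))\le\frac12|x|^2$. Condition $(C)$ follows from $f(\cdot,r(t))\ge\frac12|\Pi_j\cdot|^2$ for $t\ge j$. So the scheme Mosco converges to $f$, and it is admissible with $x(r)\equiv0$. □

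## REFERENCES

[1] ATTOUCH H., CABOT A. AND CZARNECKI M.-O., "Asymptotic behavior of nonautonomous monotone and subgradient evolution equations", *Transactions of the AMS*, Vol. 370, pp. 755–790, 2018.

[2] ATTOUCH H. AND COMINETTI R., "A dynamical approach to convex minimization coupling approximation with the steepest descent method", *Journal of Differential Equations*, Vol. 128, pp. 519–540, 1996.

[3] ATTOUCH H. AND CZARNECKI M.-O., "Asymptotic behavior of coupled dynamical systems with multiscale aspects", *Journal of Differential Equations*, Vol. 248, pp. 1315–1344, 2010.

[4] BAILLON J.-B., "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$", *Journal of Functional Analysis*, Vol. 28, pp. 369–376, 1978.

[5] BAILLON J.-B. AND COMINETTI R., "A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming", *Journal of Functional Analysis*, Vol. 187, pp. 263–273, 2001.

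[6] BRÉZIS H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[7] BRUCK R.E., "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space", *Journal of Functional Analysis*, Vol. 18, pp. 15–26, 1975.

[8] COMINETTI R. AND ALEMANY O., "Steepest descent evolution equations: asymptotic behavior of solutions and rate of convergence", *Transactions of the AMS*, Vol. 351, pp. 4847–4860, 1999.

[9] FURUYA H., MIYASHIBA K. AND KENMOCHI N., "Asymptotic behavior of solutions to a class of nonlinear evolution equations", *Journal of Differential Equations*, Vol. 62, pp. 73–94, 1986.

[10] HUNDAL H.S., "An alternating projection that does not converge in norm", *Nonlinear Analysis*, Vol. 57, pp. 35–61, 2004.

[11] KOPECKÁ E. AND PASZKIEWICZ A., "Strange products of projections", *Israel Journal of Mathematics*, Vol. 219, pp. 271–286, 2017.

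[12] OPIAL Z., "Weak convergence of the sequence of successive approximations for nonexpansive mappings", *Bulletin of the AMS*, Vol. 73, pp. 591–597, 1967.
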